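# Variance of the False Discovery Proportion for Dependent $t$-Tests without Normality: The $n^3$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of the false discovery proportion (FDP) shows how far a reported false discovery rate can be trusted. Mei and Jiang (2022) gave a formula for it for $p$ weakly dependent $t$-tests on $n$ jointly normal observations. Their formula uses only the covariance matrix to describe dependence. Outside the normal model, however, uncorrelated variables can be strongly dependent. In this paper we ask for how many tests the covariance matrix is enough. Under moment and smoothness conditions, and with no model for the copula, we derive the asymptotic variance of FDP and find one explicit additional term. For fixed effect sizes and bounded eigenvalues, this term is negligible if $p=o(n^3)$, whereas $z$-tests need $p=o(n)$. Both ranges are sharp, even for uncorrelated data with exactly normal margins. Studentization can therefore stabilize FDP even when the variances are known. We also find sharp conditions on the number of weak signals and on skewness.

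## 1 Introduction

Large-scale testing is usually judged by the false discovery rate of Benjamini and Hochberg (1995), which is the mean of FDP. This mean is fairly insensitive to dependence (Benjamini and Yekutieli, 2001), but the variability of FDP is not (Owen, 2005; Efron, 2007).

For jointly normal statistics this variability is well understood. Hermite expansions describe the empirical distribution of the statistics (Schwartzman and Lin, 2011; Azriel and Schwartzman, 2015; Delattre and Roquain, 2016). Factor models give approximations and limit laws for FDP (Fan, Han and Gu, 2012; Fan and Han, 2017; Kluger and Owen, 2024). Mei, Yu and Jiang (2022) derived the asymptotic variance of FDP for weakly dependent $z$-tests, and Mei and Jiang (2022) found a very similar formula for $t$-tests.

Work on non-normal data has concentrated on calibration and consistency, and it allows $p$ to grow exponentially in a power of $n$ (Fan, Hall and Yao, 2007; Delaigle, Hall and Jin, 2011). The closest result we know is that of Liu and Shao (2014). They use conditions on the correlations alone, and bound the relative variance of the number of false discoveries by an expression containing a negative power of $\log p$. This suffices for consistency but does not identify the variance. Recent high-dimensional Edgeworth expansions for Studentized sums (arXiv:2612.33613; arXiv:2612.50355) concern maxima.

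In this article we determine when the normal-theory variance remains correct without joint normality. For this question $z$-tests and $t$-tests behave very differently, for the following reason. Suppose that the coordinates of each observation share a latent feature, such as a volatility. Then all $p$ tests in effect see a common perturbation of the error distribution, of size $n^{-1/2}$. The level of a $z$-test moves by the same order. The level of a two-sided $t$-test depends on the distribution only at order $n^{-1}$ (Efron, 1969; Hall, 1987), so it should move by $n^{-3/2}$. Comparing these with the usual fluctuation $p^{-1/2}$ suggests the thresholds $n$ and $n^3$.

We prove this without any latent-variable model, and with exact constants. Section 2 reviews the normal theory, Section 3 states the results, and Section 4 shows that the conditions are sharp. The proofs are in the Supplement.

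## 2 Existing Results

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\boldsymbol\mu+\boldsymbol\varepsilon\in\mathbb R^p$, where $E\boldsymbol\varepsilon=0$ and $\operatorname{Cov}(\boldsymbol\varepsilon)=\boldsymbol\Sigma=(\sigma_{jk})$. By scale invariance we take $\sigma_{jj}=1$. The sets $\mathcal H_0=\{j:\mu_j=0\}$ and $\mathcal H_1=\{j:\mu_j\ne0\}$ have sizes $p_0$ and $p_1$.

Fix $t\in(0,1)$, and let $q$ and $z$ be the upper $t/2$ quantiles of $t_{n-1}$ and $N(0,1)$. The $j$th test is $t_j=1(\sqrt n|\bar X_j|>q\hat\sigma_j)$, where $\hat\sigma_j^2$ is the sample variance. Put
$$V=\sum_{j\in\mathcal H_0}t_j,\qquad R=\sum_{j=1}^p t_j,\qquad \mathrm{FDP}=\frac{V}{\max(R,1)},$$
and define $m$ and $r_n$ by
$$\mathrm{FDP}=\frac{EV}{ER}+m+r_n,\qquad m=\frac{V}{ER}-\frac{EV}{(ER)^2}\,R. \tag{1}$$

Mei and Jiang (2022) assume that $\boldsymbol\varepsilon$ is normal, that $p^{-2}\sum_{j,k}|\sigma_{jk}|$ decays polynomially in $p$, and that certain sums of powers of the $\sigma_{jk}$ are balanced. They conclude that $r_n$ is negligible, so that $\operatorname{Var}(\mathrm{FDP})\sim V_N$, where
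$$V_N=\operatorname{Var}(m)\quad\text{computed under }N(\boldsymbol\mu,\boldsymbol\Sigma).$$
They split this variance into a part $V_1$ from the individual tests and a part $V_2$ from their covariances. We call $V_N$ the *normal-theory variance*. Our proofs use only its definition.

## 3 Asymptotic Uncertainty of FDP without Normality

### 3.1 Theoretical results

Let $n\to\infty$. The dimension, the means and the law of $\boldsymbol\varepsilon$ may all depend on $n$. Write $\delta_j=\sqrt n\mu_j$, and let $\xi(\delta)=\Phi(\delta-z)+\Phi(-\delta-z)$ be the limiting power function. Define
$$\mathcal B=\{j:0<|\delta_j|\le\log n\},\quad p_b=|\mathcal B|,\quad \mathcal A=\mathcal H_0\cup\mathcal B,\quad \rho^2=\frac1{p^2}\sum_{j,k\in\mathcal A}\sigma_{jk}^2 .$$
The set $\mathcal B$ consists of the borderline signals. It is eventually empty if the nonzero $\mu_j$ are bounded away from zero.

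The maximal correlation of two variables is the supremum of the correlations between square-integrable functions of them. We assume the following, for constants $K<\infty$ and $\gamma<1$.

* **(C1)** Each $\varepsilon_j$ has a density bounded by $K$, and $E\varepsilon_j^{10}\le K$.
* **(C2)** At most $Kp^2\rho^2$ pairs $(\varepsilon_j,\varepsilon_k)$ with $j,k\in\mathcal A$ have maximal correlation above $\gamma$.
* **(C3)** $\rho\to0$.

Condition (C3) follows from the weak dependence assumed in Section 2. Condition (C2) holds for every normal vector, since its maximal correlations are $|\sigma_{jk}|$ (Gebelein, 1941). It does not require nonlinear dependence to be weak: all distinct pairs may have maximal correlation $0.99$.

Let $\kappa_j=E\varepsilon_j^3$ and $\nu_j=E\varepsilon_j^4$. With $\phi$ the standard normal density, set
$$c_1=-\tfrac23z^3\phi(z),\qquad c_3=\tfrac29z(z^2-1)(z^2+3)\phi(z),\qquad c_4=-\tfrac16z(z^2-3)\phi(z),$$
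$$h_j(x)=c_4(x^4-2\nu_jx^2)+c_3\kappa_j\left(x^3-\tfrac32\kappa_jx^2\right).$$
Up to affine terms, $h_j$ is the influence function of $c_4(\nu_j-3)+\frac12c_3\kappa_j^2$, which is the classical $n^{-1}$ coefficient in the level of the $t$-test (Hall, 1987). Define the scores
$$\psi_j(x)=\begin{cases}n^{-1/2}c_1\kappa_jx+n^{-3/2}h_j(x),&j\in\mathcal H_0,\\[2pt] \xi'(\delta_j)\{x-\delta_jx^2/(2\sqrt n)\},&j\in\mathcal B.\end{cases} \tag{2}$$
With $p_1\bar\xi=\sum_{j\in\mathcal H_1}\xi(\delta_j)$, define the weights
$$w_j=w^{(0)}=\frac{p_1\bar\xi}{(p_0t+p_1\bar\xi)^2}\quad(j\in\mathcal H_0),\qquad w_j=w^{(1)}=\frac{-p_0t}{(p_0t+p_1\bar\xi)^2}\quad(j\in\mathcal H_1),$$
and put
$$\Psi=\sum_{j\in\mathcal A}w_j\psi_j(\varepsilon_j),\qquad \Gamma=\sum_{r\ge2}\frac1{r!}\sum_{j,k\in\mathcal A}w_jw_k\,\xi^{(r)}(\delta_j)\xi^{(r)}(\delta_k)\,\sigma_{jk}^r. \tag{3}$$
Errors are measured on the scale
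$$\Delta=\rho^2+n^{\eta}\theta_n^2,\qquad \theta_n=\frac1{n^2}+\frac{p_b}{np},$$
where $\eta\in(0,1)$ is fixed and arbitrary.

**Theorem 1.** *Under (C1)–(C3), the expansion (1) satisfies $E(r_n^2)=o\{\operatorname{Var}(m)+\Delta\}$ and*
$$\{\operatorname{Var}(m)\}^{1/2}=\{\Gamma+\operatorname{Var}(\Psi)\}^{1/2}+o(\Delta^{1/2}).$$

The term $\Gamma$ depends only on $\boldsymbol\mu$ and $\boldsymbol\Sigma$. Every other feature of the joint law enters through the variance of the single scalar $\Psi$. Let
$$\Psi_0=\sum_{j\in\mathcal B}w_j\xi'(\delta_j)\varepsilon_j,\qquad V_3=\operatorname{Var}(\Psi)-\operatorname{Var}(\Psi_0).$$

**Corollary 1.** *Under (C1)–(C3),*
$$\operatorname{Var}(\mathrm{FDP})=V_N+V_3+o(V_N+|V_3|+\Delta).$$

For example, if $p_b=0$ and the null margins have no skewness, then
$$V_3=\frac{(c_4w^{(0)})^2}{n^3}\operatorname{Var}\Big\{\sum_{j\in\mathcal H_0}(\varepsilon_j^4-2\nu_j\varepsilon_j^2)\Big\}.$$

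### 3.2 When the normal-theory variance is correct

Let $\boldsymbol\kappa=(\kappa_j)_{j\in\mathcal H_0}$, and let $\boldsymbol\Sigma_0$ be the null block of $\boldsymbol\Sigma$.

**Corollary 2.** *Assume (C1)–(C3), and suppose that for some $c>0$,*
$$\min(p_0,p_1)\ge cp,\qquad \sum_{j,k\in\mathcal B}\sigma_{jk}^2=o\Big(\sum_{j,k\in\mathcal H_0}\sigma_{jk}^2\Big). \tag{4}$$

*(a) We have $\operatorname{Var}(\mathrm{FDP})/V_N\to1$ whenever*
$$\frac1{n^3}+\frac{p_b^2}{np^2}+\frac{\boldsymbol\kappa^T\boldsymbol\Sigma_0\boldsymbol\kappa}{np^2}=o(\rho^2). \tag{5}$$
*Condition (5) holds if $p=o(n^3)$, $p_b^2=o(np)$, and any one of the following is true: $\boldsymbol\kappa=0$, $\lambda_{\max}(\boldsymbol\Sigma_0)=o(n)$, or $p=o(n^2)$.*

*(b) If $p_b=0$ and $p\le n^{4-\eta}$, then $\operatorname{Var}(\mathrm{FDP})/(V_N+V_3)\to1$.*

*(c) If $p_b=0$, $\boldsymbol\kappa=0$, $\rho^2=o(n^{-3})$ and $\liminf n^3V_3>0$, then $(\mathrm{FDP}-EV/ER)/\sqrt{V_3}$ converges in law to $N(0,1)$.*

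Like the balance conditions of Mei and Jiang (2022), condition (4) prevents the null and non-null contributions to $m$ from cancelling. The next theorem gives the comparison with $z$-tests.

**Theorem 2.** *For the tests $t_j=1(\sqrt n|\bar X_j|>z)$, Theorem 1 and Corollary 1 hold with $\theta_n=1/n$ and*
$$\psi_j(x)=\xi'(\delta_j)x+\frac{\xi''(\delta_j)}{2\sqrt n}x^2,\qquad j\in\mathcal A.$$
*Under (4), $\operatorname{Var}(\mathrm{FDP})/V_N\to1$ if $p=o(n)$.*

## 4 Examples

Throughout this section $p\to\infty$ and $p_0/p\to\pi_0\in(0,1)$. Unless stated otherwise, $p_b=0$. If $\boldsymbol\Sigma=\mathbf I$, the tests are independent under the normal model. Then $V_N\asymp1/p$, and $V_N\sim(w^{(0)})^2p_0t(1-t)$ when $p_b=0$.

### 4.1 Sharpness of the thresholds

**[Normal margins with a shared magnitude]** Let $z^2\ne3$. With probability $\gamma\in(0,1)$, let $\varepsilon_j=s_j|Z|$, where $Z\sim N(0,1)$ and the $s_j$ are independent random signs. Otherwise let the $\varepsilon_j$ be independent standard normal variables. Every margin is normal, so every test is exact, and $\boldsymbol\Sigma=\mathbf I$.

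For $j\ne k$, the covariance of $f(\varepsilon_j)$ and $g(\varepsilon_k)$ is $\gamma$ times the covariance of the even parts of $f$ and $g$ evaluated at $Z$. Hence (C2) holds. Allow $p_b$ signals with $\delta_j=1$. Orthogonality of the Hermite polynomials gives
$$V_3=\frac{24(c_4w^{(0)})^2}{n^3}\{p_0+\gamma p_0(p_0-1)\}+\frac{\{w^{(1)}\xi'(1)\}^2}{2n}\{p_b+\gamma p_b(p_b-1)\}.$$
Here $\Delta=O(V_N+V_3)$. By Corollary 1, the normal-theory variance is asymptotically correct *if and only if* $p=o(n^3)$ and $p_b^2=o(np)$. For $p_b=0$, Corollary 1 and Theorem 2 give
$$\frac{\operatorname{Var}(\mathrm{FDP})}{V_N}\sim\begin{cases}1+\gamma\,\dfrac{2z^2(z^2-3)^2\phi^2(z)}{3t(1-t)}\,\dfrac{p_0}{n^3}&\text{for $t$-tests},\\[10pt] 1+\gamma\,\dfrac{2z^2\phi^2(z)}{t(1-t)}\,\dfrac{p_0}{n}&\text{for $z$-tests}.\end{cases}$$
By the triangle inequality, no copula with normal margins gives a larger $V_3$ than the value at $\gamma=1$.

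At $t=0.05$ the two constants are $0.130$ and $0.552$. With $\gamma=1/2$, $n=100$ and $p_0=20{,}000$, the two asymptotic expressions equal about $1.001$ and $56$.

**[An arbitrary margin]** Fix a standardized law $F$ satisfying (C1), and suppose that $z^2\ne3$ or that $F$ has nonzero skewness. Its polynomial $h$ is then not affine. So there is a function $g$ with $|g|\le1/2$, $\int g\,dF=\int xg\,dF=0$ and $\int hg\,dF\ne0$.

Given a random sign $s$, draw the $\varepsilon_j$ independently from $(1+sg)\,dF$. The margins are $F$, and for $j\neq k$,
$$\operatorname{Cov}\{f_1(\varepsilon_j),f_2(\varepsilon_k)\}=\int f_1g\,dF\int f_2g\,dF.$$
Thus $\boldsymbol\Sigma=\mathbf I$, (C2) holds with $\gamma=1/4$, and
$$V_3=(w^{(0)})^2\Big\{\frac{p_0(p_0-1)}{n^3}\Big(\int hg\,dF\Big)^2+O\Big(\frac{p_0}n\Big)\Big\}.$$
Again $\operatorname{Var}(\mathrm{FDP})/V_N\to1$ if and only if $p=o(n^3)$.

### 4.2 The role of the other conditions

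**[Skewness with a large eigenvalue]** Let $p=n^2$, and let $F$ satisfy (C1) and have nonzero skewness. With probability $1/n$, let all coordinates equal one draw from $F$. Otherwise let them be independent draws from $F$.

All correlations and maximal correlations of distinct coordinates equal $1/n$. Hence $\lambda_{\max}(\boldsymbol\Sigma_0)\asymp n$ and $V_N\asymp\Delta\asymp1/p$. Also
$$V_3=(w^{(0)})^2\operatorname{Var}\{\psi_j(\varepsilon_j)\}\{p_0+p_0(p_0-1)/n\}\asymp1/p\qquad(j\in\mathcal H_0).$$
So the normal-theory variance fails. Neither $\lambda_{\max}(\boldsymbol\Sigma_0)=o(n)$ nor $p=o(n^2)$ in Corollary 2(a) can be relaxed to a big-$O$ bound.

**[A hidden lattice]** Let $U$ be uniform on $(0,1)$. Given $U$, let $\varepsilon_j=\sqrt6(U-I_j)$, where the $I_j$ are independent Bernoulli$(U)$ variables. The margins are triangular and $\boldsymbol\Sigma=\mathbf I$, so (C1) and (C3) hold. Each $\varepsilon_j$ determines $U$, so (C2) fails.

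With $\mu_j=3$ on $\mathcal H_1$, Section S5 proves that $\limsup n\operatorname{Var}(\mathrm{FDP})>0$ for the $t$-tests. Thus (C2) cannot be dropped.

## 5 Discussion

Under joint normality, Studentization changes the variance of FDP very little in large samples. Without joint normality, it extends the range in which the covariance matrix determines that variance from $p=o(n)$ to $p=o(n^3)$. This is a reason to use $t$-tests even when the variances are known.

The protection applies to the null tests. The power of a borderline test depends on the sample variance at first order, which explains the separate condition $p_b^2=o(np)$.

Our results are asymptotic, keep the threshold $t$ fixed, and concern one-sample tests. We have not studied their finite-sample accuracy. It would be interesting to know whether bootstrap calibration, which has a smaller level error, raises the exponent further.

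---

# Supplement

## S1 Notation and Tools

The constants $c,C$ do not depend on $n$ or $j$, and all estimates are uniform in $j$. The symbol $\tilde O$ allows a fixed power of $\log n$. The norm $\|\cdot\|$ is the $L^2$ norm, and error terms for functions are measured in it. Let $Z\sim N(0,1)$ and $D=\lfloor\log^2n\rfloor$.

A square-integrable symmetric statistic $T$ has a Hoeffding (1948) decomposition
$$T-ET=\sum_{d=1}^n\binom nd^{-1/2}\sum_{i_1<\dots<i_d}f_d(\boldsymbol\varepsilon_{i_1},\dots,\boldsymbol\varepsilon_{i_d}),\qquad \operatorname{Var}(T)=\sum_d\|f_d\|^2.$$
The *kernels* $f_d$ are symmetric and have mean zero in each argument. We set $f_d=0$ for $d>n$.

The kernels of $t_j$ involve only coordinate $j$. In $L^2$ of the law of $\varepsilon_j$, let $x$ denote the identity function and $\Pi$ the projection onto $\{1,x\}^\perp$. We split the kernels orthogonally as $f_d=\sum_{r+s=d}f_{r,s}$. Here $f_{r,s}$ has $r$ tensor factors equal to $x$ and $s$ factors in the range of $\Pi$.

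The numbers $\xi^{(r)}(\delta)/\sqrt{r!}$ are the Hermite coefficients of $1(|Z+\delta|>z)$. For $\delta\in[-\infty,\infty]$ these indicators form a compact subset of $L^2$. Hence
$$\tau_l:=\sup_\delta\sum_{r>l}\frac{\xi^{(r)}(\delta)^2}{r!}\to0\qquad(l\to\infty).$$

We use three published inequalities.

* **Fuk and Nagaev (1971).** For i.i.d. centered $Y_i$, $s>2$ and $y>0$,
$$P\Big(\Big|\sum_{i=1}^nY_i\Big|\ge y\Big)\le C_s\,nE|Y_1|^sy^{-s}+2\exp\{-c_sy^2/(nEY_1^2)\}.$$
* **Strichartz (1977).** For $g\in L^1(\mathbb R)\cap L^2(\mathbb R)$,
$$\iint\Big|\int e^{i(ux+vx^2)}g(x)\,dx\Big|^6du\,dv\le C\Big(\int|g|^2\Big)^3.$$
* **Finner (1992).** If $g_1,\dots,g_k$ are functions of independent variables, each of which is an argument of exactly two of the functions, then $E\prod|g_l|\le\prod\|g_l\|$.

## S2 Lemmas

Lemmas 1 and 2 concern a single test, so we often omit $j$. Lemma 3 sums over the tests, and Lemma 4 controls the denominator of FDP.

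**Lemma 1.** *Under (C1), the function $\zeta_0(u,v)=Ee^{i(u\varepsilon+v\varepsilon^2)}$ satisfies*
$$|\zeta_0(u,v)|\le\exp\{-c\min(1,u^2+v^2)\},\qquad \iint|\zeta_0|^6\le C.$$

*Proof.* The second bound is the Strichartz inequality applied to the density.

For the first, let $\lambda=(u^2+v^2)^{1/2}>0$. Write $|\zeta_0|=E\cos g(\varepsilon)$ with $g(x)=\vartheta+ux+vx^2$ and a suitable $\vartheta$. For small $\tau>0$, the subset of $[-2,2]$ on which $|g'|\le\tau\lambda$ has length at most $C\tau$.

The rest of $[-2,2]$ consists of at most two intervals on which $g$ is monotone. There $g$ comes within $\tau^2\min(1,\lambda)$ of at most $C(1+\lambda)$ points of $2\pi\mathbb Z$, each time on a set of length at most $2\tau\min(1,\lambda)/\lambda$. These sets also have total length at most $C\tau$.

The density is bounded and $P(|\varepsilon|\le2)\ge3/4$. So for a small fixed $\tau$, with probability at least $1/2$ we have $1-\cos g(\varepsilon)\ge c\min(1,\lambda^2)$. ∎

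**Lemma 2.** *Under (C1), the test $t_j$ and its kernels have the following properties.*

*(a) $Et_j=\xi(\delta_j)+\tilde O(n^{-1/2})$. If $j\notin\mathcal A$, then $\operatorname{Var}(t_j)=O(n^{-4})$.*

*(b) If $j\in\mathcal A$ and $1\le l\le4$, then $\sum_{r+s\le D,\ s\ge l}\|f_{r,s}\|^2=\tilde O(n^{-l})$.*

*(c) If $j\in\mathcal A$, then*
$$\sum_{r=2}^D\Big\|f_{r,0}-\frac{\xi^{(r)}(\delta_j)}{\sqrt{r!}}x^{\otimes r}\Big\|^2+\sum_{d>D}\|f_d\|^2\to0.$$

*(d) If $j\in\mathcal B$, then $f_1=\psi_j-E\psi_j+\tilde O(n^{-1/2})\,x+\tilde O(n^{-1})$.*

*(e) If $j\in\mathcal H_0$, then $f_1=\psi_j-E\psi_j+\tilde O(n^{-1})\,x+\tilde O(n^{-2})$. Moreover,*
$$\|f_{1,1}\|=\tilde O(n^{-1}),\qquad \|f_{0,2}\|+\|f_{0,3}\|=\tilde O(n^{-2}).$$

*Proof.* **Step 1: truncation.** Let $A=n^{-1/2}\sum_i\varepsilon_{ij}$, $B=n^{-1}\sum_i(\varepsilon_{ij}^2-1)$ and $\beta=q^2/(n-1)$. The test accepts exactly when
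$$(A+\delta)^2\le\beta\{n(1+B)-A^2\}.$$
The Fuk–Nagaev inequality with $s=5$ and $s=10$ gives
$$P(|B|>1/4)+P(|A|>\tfrac12\log n)=O(n^{-4}).$$
If $|\delta|>\log n$, acceptance requires one of these two events once $n$ is large. This proves (a) for $j\notin\mathcal A$.

Now let $|\delta|\le\log n$. For $|B|\le1/2$, acceptance means $\ell_-(B)\le A\le\ell_+(B)$, where
$$\ell_\pm(b)=\frac{-\delta\pm\{n\beta(1+\beta)(1+b)-\beta\delta^2\}^{1/2}}{1+\beta}=-\delta\pm z\sqrt{1+b}+\tilde O(n^{-1}). \tag{6}$$
Here we used $q=z+O(n^{-1})$. The error estimate also holds for each fixed derivative. If $\delta=0$, then $\ell_\pm(b)=\pm z_n\sqrt{1+b}$ exactly, with $z_n=z+O(n^{-1})$.

Take a smooth $\chi$ with values in $[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Put
$$g(a,b)=-\chi(b)\,1\{\ell_-(b)\le a\le\ell_+(b)\}.$$
Then $\|t_j-1-g(A,B)\|=O(n^{-2})$.

**Step 2: a Fourier formula for the kernels.** For $\omega=(u,v)$, let
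$$\hat g(\omega)=(2\pi)^{-2}\iint g(a,b)e^{-i(ua+vb)}\,da\,db.$$
Substitute $a=(1-y)\ell_-(b)+y\ell_+(b)$ with $y\in[0,1]$, and integrate by parts $N$ times in $b$. This gives
$$|\hat g(\omega)|\le C_N(1+|u|)^N(1+|v|)^{-N}\qquad(N\ge0). \tag{7}$$

Let $e_\omega(x)=\exp\{iux/\sqrt n+iv(x^2-1)/n\}$ and $\zeta=Ee_\omega(\varepsilon)$. By Lemma 1, $\int|\zeta|^6d\omega\le Cn^{3/2}$. For $d\le n-6$, Fourier inversion therefore shows that the conditional mean of $g(A,B)$ given $d$ observations $x_1,\dots,x_d$ is $\int\hat g\,\zeta^{n-d}\prod_ie_\omega(x_i)\,d\omega$. By inclusion–exclusion, the $d$th kernel of $g(A,B)$ is
$$\binom nd^{1/2}\int\hat g\,\zeta^{n-d}(e_\omega-\zeta)^{\otimes d}\,d\omega.$$

If $d\le D$ and $|u|>\log^2n$, Lemma 1 gives $|\zeta|^{n-d}\le|\zeta|^6e^{-c\log^4n}$. Also $|\hat g|\le C$, $\|e_\omega-\zeta\|\le1$ and $\binom nd\le e^{\log^3n}$. So this region contributes less than any power of $1/n$. Define
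$$J_d[y]=\int_{|u|\le\log^2n}\hat g(\omega)\,\zeta^{n-d}\,y(\omega)\,d\omega.$$
Then $Et_j=1+J_0[1]+O(n^{-2})$, and
$$f_d=\binom nd^{1/2}J_d[(e_\omega-\zeta)^{\otimes d}],\qquad 1\le d\le D, \tag{8}$$
up to errors whose squared norms sum to $O(n^{-4})$. These errors are within every bound claimed, so we omit them.

Write $O^*(y_n)$ for a term bounded by $C(1+|\omega|)^Cy_n$. By (7), its integral against $|\hat g|$ over $\{|u|\le\log^2n\}$ is $\tilde O(y_n)$.

**Step 3: proof of (b).** Write $e_\omega-\zeta=\alpha x+k$ with $k=\Pi e_\omega$. Then
$$|\zeta|^2+|\alpha|^2+\|k\|^2=1,\qquad \|k\|\le\|e_\omega-1-iux/\sqrt n\|=O^*(n^{-1}).$$
The $(r,s)$ component of $\binom nd^{1/2}\zeta^{n-d}(e_\omega-\zeta)^{\otimes d}$ has squared norm
$$\frac{n!}{(n-r-s)!\,r!\,s!}\,|\zeta|^{2(n-r-s)}|\alpha|^{2r}\|k\|^{2s}.$$
This is a trinomial probability. Its sum over all $r$ and all $s\ge l$ is a binomial tail, which is at most $(n\|k\|^2)^l=O^*(n^{-l})$. Minkowski's integral inequality applied to (8) proves (b).

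**Step 4: expansions.** Put $\mathsf u=iu$ and $\mathsf v=iv$. The coefficients of $y^2,y^3,y^4$ in $\exp(\mathsf uy+\mathsf vy^2)$ are
$$Q_2=\tfrac12\mathsf u^2+\mathsf v,\qquad Q_3=\mathsf uQ_2-\tfrac13\mathsf u^3,\qquad Q_4=\tfrac12Q_2^2-\tfrac1{12}\mathsf u^4.$$
For all real $y$, the remainder after $y^4$ is at most $C(|u|+|v|^{1/2})^5|y|^5$. Taking $y=x/\sqrt n$ and using the tenth moment gives
$$\begin{aligned}
\zeta&=e^{-\mathsf v/n}\{1+n^{-1}Q_2+n^{-3/2}\kappa Q_3+n^{-2}\nu Q_4\}+O^*(n^{-5/2}),\\
\alpha&=n^{-1/2}\mathsf u+n^{-1}\kappa Q_2+O^*(n^{-3/2}),\\
k&=n^{-1}(1-\mathsf v/n)Q_2\,\Pi x^2+n^{-3/2}Q_3\,\Pi x^3+n^{-2}Q_4\,\Pi x^4+O^*(n^{-5/2}).
\end{aligned} \tag{9}$$
For fixed $d$ it follows that $\zeta^{n-d}=e^{-u^2/2}S_d+O^*(n^{-3/2})$, where
$$S_d=1+\frac{\kappa Q_3}{\sqrt n}+\frac1n\Big(\nu Q_4+\frac{\kappa^2}2Q_3^2-\frac12Q_2^2-\frac d2\mathsf u^2\Big).$$
For $|\omega|\le n^{1/20}$, this comes from expanding $\log\zeta$. For larger $|\omega|$, both sides are absorbed by the $O^*$ term.

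For a polynomial $Q(\mathsf u,\mathsf v)$, define
$$\langle Q\rangle=\int\hat g\,e^{-u^2/2}Q\,d\omega=Q(\partial_a,\partial_b)\,Eg(Z+a,b)\big|_{a=b=0}.$$
By (7), the region $|u|>\log^2n$ is negligible in this integral. Therefore, for fixed $d$ and $Q$,
$$J_d[Q]=\langle QS_d\rangle+\tilde O(n^{-3/2}). \tag{10}$$

By (6), replacing $Eg(Z+a,b)$ with $G(a,b)=-P(|Z+a+\delta|\le z\sqrt{1+b})$ changes $\langle Q\rangle$ by $\tilde O(n^{-1})$. When $\delta=0$ the replacement is exact if $z_n$ is used in place of $z$. Scale invariance gives
$$E\,G(a+\sqrt\tau Z,\tau)=\xi\Big(\frac{a+\delta}{\sqrt{1+\tau}}\Big)-1,\qquad\tau\ge0. \tag{11}$$
By the heat equation, each derivative in $\tau$ on the left applies the operator $\frac12\partial_a^2+\partial_b=Q_2(\partial_a,\partial_b)$.

**Step 5: proof of (a), (c) and (d).** By (10) and (11), up to errors $\tilde O(n^{-1/2})$,
$$J_0[1]=\xi(\delta)-1,\qquad J_r[\mathsf u^r]=\xi^{(r)}(\delta),\qquad J_1[Q_2]=-\tfrac12\delta\xi'(\delta)$$
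for fixed $r\ge1$. The first relation completes (a). Part (d) follows from (8) and
$$e_\omega-\zeta=n^{-1/2}\mathsf ux+n^{-1}Q_2(x^2-1)+O^*(n^{-3/2}).$$

For fixed $r$, (8) and (9) give $f_{r,0}=\{\xi^{(r)}(\delta)/\sqrt{r!}+o(1)\}x^{\otimes r}$. By (a) and Parseval's identity, $\operatorname{Var}(t_j)=\sum_{r\ge1}\xi^{(r)}(\delta)^2/r!+o(1)$. Hence the components other than $f_{1,0},\dots,f_{l,0}$ have total squared norm at most $\tau_l+o(1)$. Letting $l\to\infty$ proves (c).

**Step 6: proof of (e).** Let $\delta=0$. Then $\langle Q\rangle=0$ whenever $Q$ is odd in $\mathsf u$. Differentiating (11) gives the exact identity
$$\langle\mathsf u^{2r}Q_2^l\rangle=(-1)^l\,r(r+1)\cdots(r+l-1)\,\langle\mathsf u^{2r}\rangle,\qquad r\ge0,\ l\ge1. \tag{12}$$
In particular, $\langle Q_2^l\rangle=0$ for every $l\ge1$. This cancellation is the effect of Studentization.

By (10), $J_d[Q_2^l]=\tilde O(n^{-1})$, and $J_d[Q]=\tilde O(n^{-1/2})$ for $Q$ odd in $\mathsf u$. Substituting (9) into (8) now gives
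$$\begin{aligned}
\|f_{1,1}\|&\le Cn\{n^{-3/2}|J_2[\mathsf uQ_2]|+\tilde O(n^{-2})\}=\tilde O(n^{-1}),\\
\|f_{0,2}\|&\le Cn\{n^{-2}|J_2[Q_2^2]|+n^{-5/2}|J_2[Q_2Q_3]|+\tilde O(n^{-3})\}=\tilde O(n^{-2}),\\
\|f_{0,3}\|&\le Cn^{3/2}\{n^{-3}|J_3[Q_2^3]|+\tilde O(n^{-7/2})\}=\tilde O(n^{-2}).
\end{aligned}$$
For the first kernel, the same substitution gives
$$f_{1,0}=\{n^{-1/2}\kappa\langle\mathsf uQ_3\rangle+\tilde O(n^{-1})\}\,x,$$
$$n^{3/2}f_{0,1}=\{nJ_1[Q_2]-J_1[\mathsf vQ_2]\}\Pi x^2+\kappa\langle Q_3^2\rangle\Pi x^3+\langle Q_4\rangle\Pi x^4+\tilde O(n^{-1/2}).$$
Since $\langle Q_2Q_3\rangle=\langle Q_2^l\rangle=0$ and $\frac12\mathsf u^2+\mathsf v=Q_2$, equation (10) shows that the coefficient of $\Pi x^2$ is
$$\nu\langle Q_2Q_4\rangle+\tfrac12\kappa^2\langle Q_2Q_3^2\rangle+\tilde O(n^{-1/2}).$$

It remains to evaluate the brackets. Write $\xi_l=\langle\mathsf u^l\rangle$. Up to $O(n^{-1})$,
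$$\xi_2=2z\phi(z),\qquad\xi_4=2(z^3-3z)\phi(z),\qquad\xi_6=2(z^5-10z^3+15z)\phi(z).$$
By (12), to the same accuracy,
$$\langle\mathsf uQ_3\rangle=-\xi_2-\tfrac13\xi_4=c_1,\qquad\langle Q_4\rangle=-\tfrac1{12}\xi_4=c_4,\qquad\langle Q_2Q_4\rangle=\tfrac16\xi_4=-2c_4,$$
$$\langle Q_3^2\rangle=2\xi_2+\tfrac43\xi_4+\tfrac19\xi_6=c_3,\qquad\langle Q_2Q_3^2\rangle=-6\xi_2-4\xi_4-\tfrac13\xi_6=-3c_3.$$
Thus $f_{0,1}=n^{-3/2}\Pi h_j+\tilde O(n^{-2})$. Finally $\Pi h_j=h_j-Eh_j+O(1)x$, which proves (e). ∎

**Lemma 3.** *Assume (C1) and (C2), and let $w_j$ be any weights with $|w_j|\le C/p$. Define $\Psi$ and $\Gamma$ by (3), and put*
$$H_r=(r!)^{-1/2}\sum_{j\in\mathcal A}w_j\xi^{(r)}(\delta_j)\,\varepsilon_j^{\otimes r}.$$
*Then $\sum_{r\ge2}\|H_r\|^2=\Gamma$, and $\sum_{r>l}\|H_r\|^2\le C\tau_l\rho^2$ for $l\ge1$. The kernels $F_d$ of $\sum_jw_jt_j$ satisfy*
$$\|F_1-(\Psi-E\Psi)\|^2+\sum_{r\ge2}\|F_r-H_r\|^2=o(\Delta). \tag{13}$$

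*Proof.* The inner product of $\varepsilon_j^{\otimes r}$ and $\varepsilon_k^{\otimes r}$ is $\sigma_{jk}^r$. The first two claims follow from this, the bound $|\sigma_{jk}|^r\le\sigma_{jk}^2$ for $r\geq2$, and the Cauchy–Schwarz inequality.

Let $f^j_d$ denote the kernels of $t_j$, so that $F_d=\sum_jw_jf_d^j$. Let $\operatorname{Sym}$ denote averaging over permutations of the arguments. We can write
$$f^j_{r,s}=\binom{r+s}s^{1/2}\operatorname{Sym}(\varepsilon_j^{\otimes r}\otimes y_j),\qquad\|y_j\|=\|f^j_{r,s}\|.$$
Since $\operatorname{Sym}$ is a contraction, for any $\mathcal S\subseteq\mathcal A$,
$$\Big\|\sum_{j\in\mathcal S}w_jf^j_{r,s}\Big\|^2\le C\binom{r+s}s\max_{j\in\mathcal S}\|f^j_{r,s}\|^2\cdot\frac1{p^2}\sum_{j,k\in\mathcal S}|\sigma_{jk}|^r. \tag{14}$$
The last factor is at most $(|\mathcal S|/p)^2$ if $r=0$, at most $\rho|\mathcal S|/p$ if $r=1$, and at most $\rho^2$ if $r\ge2$.

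We split the difference in (13) into five parts and bound the squared norm of each.

1. *Tests outside $\mathcal A$, and components with $s\ge4$ and $r+s\le D$.* Lemma 2(a), (b) and the triangle inequality give $\tilde O(n^{-4})$.

2. *Components with $1\le s\le3$ and $2\le r+s\le D$.* Let $\theta_{\mathcal S}=n^{-2}$ for $\mathcal S=\mathcal H_0$ and $\theta_{\mathcal S}=n^{-1}$ for $\mathcal S=\mathcal B$. In both cases $\theta_{\mathcal S}|\mathcal S|/p\le\theta_n$. By Lemma 2(b), (e), for $j\in\mathcal S$ the quantity $\|f^j_{r,s}\|^2$ is $\tilde O(\theta_{\mathcal S}^2)$ if $r=0$, $\tilde O(\theta_{\mathcal S})$ if $r=1$, and $\tilde O(n^{-1})$ if $r\ge2$. The number of components and the binomial coefficients in (14) are $\tilde O(1)$. So this part is $\tilde O(\theta_n^2+\rho\theta_n+\rho^2/n)$.

3. *Errors in the first kernels.* In Lemma 2(d), (e), bound the multiples of $x$ as in (14) with $r=1$ and $s=0$. Bound the other errors by the triangle inequality. This gives $\tilde O(\rho\theta_n+\theta_n^2)$.

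4. *Components with $s=0$ and $2\le r\le D$, minus all the $H_r$.* Lemma 2(c), the bound $|\sigma_{jk}|^r\le\sigma_{jk}^2$ and $\tau_D\to0$ give $o(\rho^2)$.

5. *Kernels with $d>D$.* Here we use the tensorization of maximal correlation (Witsenhausen, 1975), in the way that Mossel (2010) uses it to discard high degrees. The maximal correlation is the norm of the conditional expectation operator between the centered $L^2$ spaces of $\varepsilon_j$ and $\varepsilon_k$. If it is at most $\gamma$, the $d$th tensor power has norm at most $\gamma^d$, so $|\sum_{d>D}E(f_d^jf_d^k)|\le\gamma^D$. For each of the other pairs, this sum is $o(1)$ by Lemma 2(c). By (C2), this part is at most $C\gamma^D+o(\rho^2)$.

Finally, $\theta_n^2\le n^{-\eta}\Delta$, $\rho\theta_n\le n^{-\eta/2}\Delta$ and $\gamma^D=o(n^{-4})$. So every part is $o(\Delta)$. ∎

**Lemma 4.** *Under (C1)–(C3), $P(|R-ER|>yp)=o(\Delta)$ for every fixed $y>0$.*

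*Proof.* Note that $\Delta\to0$ and $\Delta\ge n^{\eta-4}$. Apply Lemma 3 with $w_j=1/p$, and fix $l\ge2$. Then
$$(R-ER)/p=U_1+\dots+U_l+W_l,\qquad EW_l^2\le C\tau_l\Delta+o(\Delta).$$
Here $U_1$ has the single kernel $\Psi-E\Psi$, and $U_r$ has the single kernel $H_r$ for $r\geq2$.

Split $U_1$ into three centered i.i.d. sums, corresponding to the linear terms, the quadratic terms on $\mathcal B$, and the terms $h_j$ in (2). Their summands satisfy, respectively,
$$\|Y\|_{10}\le Cn^{-1/2},\qquad\|Y\|_5\le Cn^{-1},\qquad\|Y\|_{5/2}\le Cn^{-2}.$$
Each sum has variance at most $C(\rho+1/n)\le C\Delta^{1/4}$. By the Fuk–Nagaev inequality, $|U_1|$ exceeds any fixed positive number with probability $O(n^{-4}+e^{-c\Delta^{-1/4}})=o(\Delta)$.

For $2\le r\le l$, we have $\|H_r\|^2\le C\Delta$ and $\|H_r\|_{10}\le C_r$. Hölder's inequality gives $\|H_r\|_4^4\le C_r\Delta^{3/4}$.

Expand $EU_r^4$ over four sets of observation indices. A term vanishes unless every index in it occurs at least twice. There are $O(n^{2r})$ terms in which every index occurs exactly twice, and Finner's inequality bounds each by $\|H_r\|^4$. There are $O(n^{2r-1})$ other nonzero terms, each at most $\|H_r\|_4^4$. Hence
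$$EU_r^4\le C_r(\Delta^2+\Delta^{3/4}/n)=o(\Delta).$$
Markov's inequality now gives $\limsup P(|R-ER|>yp)/\Delta\le C\tau_l/y^2$. Let $l\to\infty$. ∎

## S3 Proof of Theorem 1

We have $m=\sum_jw_j'(t_j-Et_j)$, where $w_j'=\{1(j\in\mathcal H_0)-EV/ER\}/ER$. Since $\xi\ge t$, Lemma 2(a) gives, for large $n$,
$$ER\ge tp/2,\qquad|w_j|\le C/p,\qquad|w_j'-w_j|=\tilde O(n^{-1/2})/p.$$
For any weights of size $O(1/p)$, formula (2) gives
$$\operatorname{Var}(\Psi)\le C\Big(\frac\rho n+\frac{\rho p_b}p+\frac1{n^3}+\frac{p_b^2}{np^2}\Big)\le Cn(\rho\theta_n+\theta_n^2).$$
Applying Lemma 3 to the rescaled weights $w_j'-w_j$ therefore yields
$$\operatorname{Var}\Big\{\sum_j(w_j'-w_j)t_j\Big\}=\tilde O(\rho\theta_n+\theta_n^2+\Delta/n)=o(\Delta). \tag{15}$$
Lemma 3 with the weights $w_j$ now proves the formula for $\operatorname{Var}(m)$.

When $R>0$, we have $r_n=m(ER/R-1)$. So $|r_n|\le2y|m|$ on the event $\{|R/ER-1|\le y\}$, for $0<y\le1/2$. Also $|r_n|\le C$ always. By Lemma 4,
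$$E(r_n^2)\le4y^2\operatorname{Var}(m)+o(\Delta).$$
Since $y$ is arbitrary, the theorem follows. ∎

## S4 Proofs of the Corollaries and Theorem 2

*Proof of Corollary 1.* The normal law with the same $\boldsymbol\mu$ and $\boldsymbol\Sigma$ satisfies (C1)–(C3), possibly with other constants. It has the same $\Gamma$, $\Delta$ and $\operatorname{Var}(\Psi_0)$.

Under that law, $\Psi-\Psi_0$ is a constant plus a combination of second and fourth Hermite polynomials with coefficients $O(n^{-1/2}/p)$. It is therefore uncorrelated with $\Psi_0$ and has variance $O(\rho^2/n)$. Theorem 1 gives
$$\Gamma+\operatorname{Var}(\Psi_0)=V_N+o(V_N+\Delta). \tag{16}$$
For the actual law, Theorem 1 gives
$$\operatorname{Var}(\mathrm{FDP})=\{1+o(1)\}\{\Gamma+\operatorname{Var}(\Psi)\}+o(\Delta).$$
Combining the two displays proves the corollary. ∎

*Proof of Corollary 2.* We have $\|\sum_{j\in\mathcal S}\varepsilon_j^{\otimes2}\|^2=\sum_{j,k\in\mathcal S}\sigma_{jk}^2$ and $\xi''(0)>0$. Under (4), $w^{(0)}\ge c/p$, so the triangle inequality gives $\Gamma\ge\|H_2\|^2\ge c\rho^2$. Also $\rho^2\ge p_0/p^2\ge c/p$. In both (a) and (b) we have $\Delta=O(\rho^2)$, so (16) gives $\Delta=O(V_N)$.

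(a) By (2), $\operatorname{Var}(\Psi-\Psi_0)$ is at most a constant times the left side of (5), so it is $o(V_N)$. By (16), $\operatorname{Var}(\Psi_0)=O(V_N)$. Hence $V_3=o(V_N)$, and Corollary 1 applies. The sufficient conditions follow from $\rho^2\ge c/p$ and
$$\boldsymbol\kappa^T\boldsymbol\Sigma_0\boldsymbol\kappa\le C\min\{p\lambda_{\max}(\boldsymbol\Sigma_0),\ p^2\rho\}.$$

(b) Here $V_3=\operatorname{Var}(\Psi)\ge0$, so Corollary 1 applies directly.

(c) Here $\Gamma+\Delta=o(n^{-3})$ and $\|\Psi\|_{5/2}=O(n^{-3/2})$. By Theorem 1, (13) and (15),
$$\mathrm{FDP}-\frac{EV}{ER}=\frac1{\sqrt n}\sum_{i=1}^n\{\Psi(\boldsymbol\varepsilon_i)-E\Psi\}+o(n^{-3/2})$$
in $L^2$. Lyapunov's central limit theorem completes the proof. ∎

*Proof of Theorem 2.* In Lemma 2, take $\ell_\pm=-\delta\pm z$. Then $G(a,b)=\xi(a+\delta)-1$ and $\langle Q_2\rangle=\xi''(\delta)/2$, and (11) is not needed. Steps 1–5 prove (a)–(c), and they prove (d) for all $j\in\mathcal A$ with the new scores.

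In Lemma 3, use the single set $\mathcal S=\mathcal A$ with $\theta_{\mathcal S}=1/n$. Since now $\operatorname{Var}(\Psi)\le C(\rho+1/n)=Cn(\rho\theta_n+\theta_n^2)$, the proofs of Lemma 4, Theorem 1 and Corollary 1 are unchanged.

Finally, $\operatorname{Var}(\Psi-\Psi_0)=O(1/n)$. Under (4) this is $o(\rho^2)$ when $p=o(n)$, and the proof of Corollary 2(a) applies. ∎

## S5 The Hidden Lattice

Let $\lambda=2\pi\sqrt{n/6}$, and define $A$ and $B$ as in Lemma 2 for a null coordinate $j$. The variable $e^{i\lambda A}=\exp(2\pi i\sum_lU_l)$ is the same for every $j$. It has modulus one and mean zero. Hence
$$\operatorname{Var}(V)\ge p_0^2|M_n|^2,\qquad M_n=E\big[e^{i\lambda A}\,1\{|A|\le z_n\sqrt{1+B}\}\big].$$

Let $g_n(a,y)$ be the density of $(A,\sqrt nB)$. Let $g_\infty$ be the density of $(Z,Y)$, where $Y\sim N(0,\nu-1)$ is independent of $Z$. We first show that $\partial_a(g_n-g_\infty)\to0$ in $L^1(\mathbb R^2)$.

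For the triangular density, van der Corput's first and second derivative estimates give $|\zeta_0(\omega)|\le C|\omega|^{-1/2}$. Together with Lemma 1, this gives $|\zeta_0(\omega)|\le(1+|\omega|^2)^{-c}$.

By the central limit theorem and convergence of moments, the characteristic function of $g_n$ and its derivatives up to order four converge pointwise to those of $g_\infty$. They are bounded by
$$C(1+|\omega|)^4(1+|\omega|^2/n)^{-c(n-4)}.$$
So they also converge in $L^1$ with weight $1+|\omega|$, by dominated convergence. Fourier inversion gives $\sup(1+|a|+|y|)^4|\partial_a(g_n-g_\infty)|\to0$, which proves the claim.

For an integrable function $g$ with integrable derivative and any interval $I$, integration by parts gives $|\int_Ie^{i\lambda a}g(a)\,da|\le3\lambda^{-1}\int|g'|$. Replacing $g_n$ by $g_\infty$ therefore changes $M_n$ by $o(1/\lambda)$.

Put $L=z_n(1+Y/\sqrt n)_+^{1/2}$, so that $\lambda L=\lambda z+\pi zY/\sqrt6+o(1)$ almost surely. Two integrations by parts against $\phi$, followed by dominated convergence, give
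$$\lambda M_n=2E\{\phi(L)\sin(\lambda L)\}+o(1)=2\phi(z)\sin(\lambda z)\,E\cos(\pi zY/\sqrt6)+o(1).$$
The last expectation is positive, and $\sin(\lambda z)\to1$ along a subsequence. Along it, $\operatorname{Var}(V)\ge cp_0^2/n$.

Since $|\varepsilon_j|\le\sqrt6<3$, every alternative is rejected once $n$ is large. Then $\mathrm{FDP}=V/(V+p_1)$, which has slope at least $p_1/p^2$ as a function of $V\in[0,p_0]$. Thus $\operatorname{Var}(\mathrm{FDP})\ge p_1^2p^{-4}\operatorname{Var}(V)\ge c/n$ along the subsequence. ∎
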